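# Limits of Partial Tree Robustness on Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gelfand and Welling proposed choosing the loop regions for Generalized Belief Propagation from a cycle basis that is *tree exact* for all spanning trees of the Markov network or, failing that, for many of them. This paper determines how many can be guaranteed on regular graphs of large degree. Every connected $d$-regular graph on $n$ vertices has a cycle basis that is tree exact for at least a fraction
$$\exp\Big(-\big(\tfrac14+o_d(1)\big)\frac{n\ln^2 d}{d}\Big)$$
of its spanning trees, and a randomized polynomial-time algorithm finds one. This is best possible, including the constant $1/4$: on a random $d$-regular graph, with $d$ large and fixed and $n\to\infty$, with high probability no cycle basis does better. On these graphs we also describe the near-optimal bases. Apart from a small fraction of their cycles, they are "star" bases whose center has been replaced by a set of $O(n\ln^2 d/d)$ vertices.

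## 1 Introduction

Generalized Belief Propagation (GBP) [15] approximates the marginals of a Markov network by passing messages between regions, and its behavior depends heavily on which regions are used. For Structured Region Graphs (SRGs) whose outer regions are loops, Welling, Minka and Teh [13] related this choice to the cycle space of the network.

Gelfand and Welling [7] refined their criteria. They call a cycle basis *tree exact* for a spanning tree if its cycles admit an ordering that lets the SRG reduce to ordinary belief propagation once the off-tree interactions are removed. The basis is *tree robust* (TR) if this holds for every spanning tree. They showed that the faces of a planar graph are TR, as is the star basis of a graph with a vertex adjacent to all others. For general graphs they proposed *partially TR* bases, meant to be tree exact for many trees. They gave no bound, in either direction, on how many trees one basis can serve.

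Later work has studied other aspects of the choice. Furtlehner and Decelle [6] scale GBP to large networks using short cycle bases. In a different setting, Freedman and Hastings [4] construct weakly fundamental bases that use each edge only polylogarithmically often. The closest quantity to ours that we know of is the collapsing probability of Paixão and Spreer [12], which is the fraction of dual spanning trees along which a fixed triangulated 3-sphere, less one facet, collapses. They estimate it by sampling. We are not aware of earlier bounds on the best achievable fraction of tree exact spanning trees.

We determine this fraction, to first order in the exponent, for worst-case regular graphs of large degree. It is exponentially small in $n$, even if the basis may contain arbitrarily long cycles and take arbitrarily long to find. On the other hand, the rate of decay is only about $\ln^2 d/(4d)$, which vanishes as the degree grows. The construction that attains this rate builds the basis around a small dominating set of hubs, arranged in stages.

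Our results concern tree exactness as defined in [7], for bases made of edges of the given graph. Tree exactness is a sufficient condition for exact inference, and we do not claim that GBP errs on every tree for which it fails.

## 2 Tree Exact Cycle Bases

Throughout, $G=(V,E)$ is a simple connected $d$-regular graph with $n$ vertices, $m=dn/2$ edges and $\tau(G)$ spanning trees. We write
$$L=\ln d,\qquad k=n/d,\qquad K=kL^2 .$$
A *cycle basis* $\mathcal B$ is a set of $\mu=m-n+1$ simple cycles whose edge sets are linearly independent over $GF(2)$.

DEFINITION 1 ([7]). *A cycle basis is* Tree Exact *for a spanning tree $T$ if it can be ordered so that every cycle has an edge lying neither in $T$ nor in an earlier cycle.*

Only $\mu$ edges lie outside $T$, so in such an ordering each cycle brings exactly one new off-tree edge.

DEFINITION 2. *The* Exact Fraction *$\rho(\mathcal B)$ is the fraction of the spanning trees of $G$ for which $\mathcal B$ is tree exact.*

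Thus $\mathcal B$ is TR precisely when $\rho(\mathcal B)=1$. Our two main results are the following.

THEOREM 1. *For every $\varepsilon>0$ there is a $d_0$ such that every connected $d$-regular graph with $d\ge d_0$ has a cycle basis with $\rho(\mathcal B)\ge e^{-(1/4+\varepsilon)K}$. A randomized polynomial-time algorithm finds such a basis with probability at least $1/2$.*

THEOREM 2. *For every $\varepsilon>0$ there is a $d_0$ such that the following holds for each fixed $d\ge d_0$. With probability tending to 1 as $n\to\infty$ with $dn$ even, every cycle basis of a uniformly random $d$-regular graph satisfies $\rho(\mathcal B)\le e^{-(1/4-\varepsilon)K}$.*

The proof of Theorem 2 also shows what a good basis looks like.

DEFINITION 3. *Given $\mathcal B$, a vertex set $S$* Covers *the edge $xy$ if some $C\in\mathcal B$ contains this edge and satisfies $V(C)\setminus S=\{x,y\}$.*

Distinct covered edges require distinct cycles. In a star basis, the center alone covers every edge not incident with it.

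THEOREM 3. *In the setting of Theorem 2, with probability tending to 1, every cycle basis with $\rho(\mathcal B)\ge e^{-K/2}$ admits a set of at most $2K$ vertices that covers all but at most $d^{-1/2+\varepsilon}m$ edges.*

We close this section with two tools for the construction. For a spanning tree $T_0$, let $\mathcal B(T_0)$ be the basis obtained by closing each edge outside $T_0$ with the path in $T_0$ between its ends.

LEMMA 1. *Let $T_0$ and $T$ be spanning trees with a common root and parent maps $\sigma$ and $p$. If the arcs $v\to\sigma(v)$ and $v\to p(v)$ together contain no directed cycle, then $\mathcal B(T_0)$ is tree exact for $T$.*

*Proof.* Order the vertices so that $\sigma(v)$ and $p(v)$ precede $v$. Among the edges from $v$ to earlier vertices, only $v\sigma(v)$ is in $T_0$ and only $vp(v)$ is in $T$. If $x$ precedes $v$ and $vx\notin T_0$, the cycle of $vx$ consists of $vx$, $v\sigma(v)$ and edges among vertices earlier than $v$.

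List the cycles by increasing $v$. When $p(v)\ne\sigma(v)$, put the cycle of $vp(v)$ first among those for $v$; it brings the new off-tree edge $v\sigma(v)$. Every other cycle brings its own edge $vx$. □

The next lemma uses the expansion of a tree count in closed walks, as in [10, 11].

LEMMA 2. *Let $Q$ be a subtree of $G$ such that every vertex outside $Q$ has a neighbor in $Q$. At least $d^{\,n-|V(Q)|}e^{-4kL}$ spanning trees contain $Q$.*

*Proof.* Let $P$ be $1/d$ times the adjacency matrix of $G-V(Q)$. By the matrix-tree theorem applied to $G/Q$, the count is $d^{\,n-|V(Q)|}\det(I-P)$. The row sums of $P$ are at most $r=1-1/d$, while $\operatorname{tr}P=0$ and $\operatorname{tr}P^2\le k$. Hence
$$-\ln\det(I-P)=\sum_{j\ge2}\frac{\operatorname{tr}P^j}{j}\le k\sum_{j\ge2}\frac{r^{j-2}}{j}\le4kL. \qquad\square$$

## 3 Partially TR Bases in Regular Graphs

The two lemmas already give a bound of the right order. Caro, West and Yuster [2] showed that $G$ has a connected dominating set of at most $(1+o_d(1))kL$ vertices. Take a tree $Q$ on this set and attach all other vertices as leaves to form $T_0$. Then $\mathcal B(T_0)$ is tree exact for every $T\supseteq Q$. Since $\tau(G)\le d^n$, this gives $\rho\ge e^{-(1+o_d(1))K}$.

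To improve the constant, we let the dominating vertices, or *hubs*, reach one another along paths that vary with $T$. The motivation is as follows. The first $bkL$ hubs dominate all but a fraction $d^{-b}$ of the graph, so a random path from the next hub can stay among dominated vertices for about $d^b$ steps. Earlier paths fill a fraction of about $d^{b-1}$ of the graph. The new path therefore meets one with probability about $\min(1,d^{2b-1})$, which suggests a total cost of $K\int_0^{1/2}(1-2b)\,db=K/4$.

Fix a large even integer $J$, and let $d$ be large in terms of $J$. Put
$$h=\lceil kL/J\rceil,\qquad t_0=t_1=1,\qquad t_i=\big\lfloor d^{\min(i-2,\;J/2-1)/J}\big\rfloor\quad(2\le i\le J).$$

We also need a connected set $Y_0$ of at most $3k$ vertices that is within distance 2 of every vertex. The usual greedy procedure gives one. Start with one center, and repeatedly add a new center at distance exactly 3 from the existing ones, together with the two intermediate vertices. The centers have disjoint neighborhoods, so there are at most $k$ of them.

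---
**Algorithm: Staged Hubs**

**Input:** A connected $d$-regular graph $G$. **Output:** A cycle basis.

1. For each stage $i=1,\dots,J$, draw $h$ independent simple random walks. Each starts at a uniform vertex, called its *hub*, and its number of vertices is uniform in $\{t_i,\dots,2t_i-1\}$.
2. In order of stages, declare a walk of stage $i$ *sound* if
   - (a) it repeats no vertex and meets no other walk of stage at most $i$;
   - (b) for $i\ge2$, each of its vertices is adjacent to a hub of a stage below $i$;
   - (c) for $i\ge2$, its last vertex has at least $t_{i-1}$ neighbors on sound walks of stage $i-1$.
3. Form $Y$ by adding to $Y_0$ a shortest path from each hub of stage 1, each hub of an unsound walk, and each vertex with no adjacent hub.
4. Take a spanning tree of $G[Y]$. Attach each $v\notin Y$ to an adjacent hub $\sigma(v)$ of lowest stage. Call the result $T_0$ and return $\mathcal B(T_0)$.

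---

Ties are broken by a fixed rule, and a vertex drawn several times as a hub has the lowest of its stages. A hub outside $Y$ is attached to a hub of lower stage by (b), so $T_0$ is a spanning tree.

LEMMA 3. *Each walk is sound with probability $1-o(1)$ as $d\to\infty$, uniformly in $G$.*

*Proof.* Every position of a walk is uniformly distributed, and a walk has fewer than $2d^{1/2-1/J}$ vertices. It therefore repeats a vertex with probability $O(d^{-2/J})$, and meets another walk with probability $O(Jh\,d^{1-2/J}/n)=O(Ld^{-2/J})$.

A given vertex has no adjacent hub of a stage below $i$ with probability at most $e^{-(i-1)h/k}\le d^{-(i-1)/J}$. So (b) fails with probability at most $2d^{-1/J}$.

For (c) we use induction on $i$. Put $t=t_{i-1}$. The last vertex $x$ is uniform and independent of the earlier stages. Let $X$ count the visits to neighbors of $x$ among the first $t$ positions of the walks of stage $i-1$. Given $x$, this is a sum of independent terms in $[0,t]$ with mean $M=ht/k\ge tL/J$. By Chebyshev's inequality, $\Pr[X<M/2]\le4t/M=o(1)$.

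The part of $X$ due to unsound walks has mean $o(M)$, by induction and the independence of $x$. So with probability $1-o(1)$ the sound walks make at least $M/4\ge t$ visits. These are to distinct vertices by (a). □

*Proof of Theorem 1.* The expected number of vertices with no adjacent hub is at most $k$. By Lemma 3 and Markov's inequality, $|Y|\le5kL/J$ with probability $1-o(1)$.

Let $\mathcal I$ be the set of indices of the sound walks. The hubs and $\mathcal I$ determine $Y$ and $T_0$. Since $\mathcal I$ takes at most $2^{Jh}$ values, with probability at least $3/4$ its observed value has conditional probability at least $2^{-Jh-2}$ given the hubs. Both properties hold together with probability at least $1/2$. Fix hubs and a value of $\mathcal I$ for which they do.

*Configurations.* A *configuration* $\omega$ consists of a list of sound walks that can occur with these hubs and this $\mathcal I$, together with a *target* for each walk of stage $i\ge2$. The target is a neighbor of the walk's last vertex that lies on a sound walk of stage $i-1$. Let $|\omega|$ be the total number of vertices on the walks.

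Given its hub, a particular walk of stage $i$ with $\theta$ vertices has probability $d^{1-\theta}/t_i$. If it is sound and $i\geq 2$, it has at least $t_{i-1}$ possible targets. Since $t_it_{i-1}\le d$,
$$\sum_\omega d^{-|\omega|}\ \ge\ 2^{-Jh-2}\prod_{i=1}^J\Big(\frac{t_it_{i-1}}d\Big)^h\ \ge\ e^{-(1/4+O(1/J))K}. \tag{1}$$
The last step uses $\ln(d/(t_it_{i-1}))=L\max(1-2i/J,0)+O(L/J)$, with an absolute implied constant.

*Trees from configurations.* The *successor* of a walk vertex is the next vertex of the walk, or the target if it is the last vertex. Form $Q(\omega)$ from the tree on $Y$ by joining each walk vertex outside $Y$ to its successor. Successors lead to lower stages and finally into $Y$, so $Q(\omega)$ is a tree. It contains $Y$ and all hubs, so Lemma 2 applies to it.

Let $T\supseteq Q(\omega)$ be a spanning tree, and root $T$ and $T_0$ at the same vertex of $Y$. We check the condition of Lemma 1. The two parent maps agree on $Y$ and map it into itself. A directed cycle would therefore avoid $Y$, and it would have to use a $\sigma$-arc.

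The head of such an arc is a hub outside $Y$, say of stage $i$. From there the $p$-arcs follow sound walks of stage at most $i$ until they enter $Y$. By (b), the next $\sigma$-arc on the cycle leads to a hub of stage below $i$. Stages cannot decrease all the way around a cycle, so $\mathcal B(T_0)$ is tree exact for $T$.

*Counting.* The tree $T$ and the successors of the walk vertices in $Y$ determine $\omega$. Indeed, proceeding by stages, we can trace each walk from its hub until it first reaches a sound walk of the previous stage. So each $T$ arises from at most $d^{|Y|}$ configurations. Lemma 2 and $\tau(G)\le d^n$ give
$$\rho(\mathcal B(T_0))\ge d^{-2|Y|}e^{-4kL}\sum_\omega d^{-|\omega|}.$$
Since $d^{-2|Y|}\ge e^{-10K/J}$, the theorem follows from (1) for large $J$. □

## 4 Properties of Random Regular Graphs

We now turn to Theorems 2 and 3. Fix an integer $J\ge3$, take $d$ large in terms of $J$, and take $n$ large in terms of $d$. From here on, implied constants depend only on $J$.

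LEMMA 4. *With probability tending to 1, a random $d$-regular graph has the following properties.*

- *(P1) It has at most $k$ vertex-disjoint cycles.*
- *(P2) Every adjacency eigenvalue but the largest has absolute value at most $3\sqrt d$.*
- *(P3) If $X\subseteq Y$ and $k\le|Y|\le n/4$, then at most $4d|X||Y|/n+2L|Y|$ edges of $G[Y]$ touch $X$.*
- *(P4) For $b=(i-1)/(2J)$ with $1\le i<J$, every set of at most $bkL$ vertices leaves at least $nd^{-b}/2$ vertices with no neighbor in it.*

*Proof.* Friedman's theorem [5] bounds the eigenvalues in (P2) by $2\sqrt{d-1}+o(1)$ with probability tending to 1. For the other properties we may use the pairing model, which gives a simple graph with probability bounded away from zero [14].

The expected number of cycles of length at most $2d$ is bounded as $n\to\infty$, and at most $k/2$ longer cycles can be disjoint. This gives (P1).

For (P3), expose the partners of the half-edges of $X$ one at a time. Each lies in $Y$ with conditional probability at most $2|Y|/n$. If $B$ of them do, then $\mathbb E e^B\le e^{4d|X||Y|/n}$, so the bound fails with probability at most $d^{-2|Y|}$. There are at most $(2ed)^y$ pairs $(X,Y)$ with $|Y|=y\ge k$, and a union bound applies.

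For (P4), let $0<|X|\le bkL$. A vertex outside $X$ has no neighbor in $X$ with probability at least $(1-|X|/(n-2))^d\ge0.9\,d^{-b}$. The number of such vertices thus has mean at least $0.8\,nd^{-b}$. It is determined by at most $d|X|$ exposures, and a switching of two pairs changes it by at most 4. Azuma's inequality bounds the failure probability by
$$\exp(-\Omega(nd^{-2b}/L))\le\exp(-\Omega(kd^{2/J}/L)).$$
There are only $e^{O(K)}$ sets $X$. □

For the rest of the paper, $G$ satisfies (P1)–(P4) and $\mathcal B$ is an arbitrary cycle basis. We record three consequences of (P2).

First, at least $(d-3\sqrt d)|X|/2$ edges leave any set $X$ of at most $n/2$ vertices. So $G$ is connected and bridgeless, and every vertex lies on a cycle of $\mathcal B$.

Second, let $\nu_2,\dots,\nu_n$ be the nontrivial eigenvalues. Their sum is $-d$ and their squares sum to at most $dn$. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
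$$\tau(G)=\frac1n\prod_{j\ge2}(d-\nu_j)\ge d^ne^{-2k}. \tag{2}$$

Third, let $F$ have $s=\alpha n$ vertices, and let $y_v$ be the fraction of the neighbors of $v$ that lie in $F$. Then
$$\sum_v(y_v-\alpha)=0,\qquad\sum_v(y_v-\alpha)^2\le9s/d. \tag{3}$$

## 5 Tree Exactness as a Growth Process

An exact ordering builds up the vertex set one cycle at a time. This section turns that observation into a random process and proves two estimates for it.

### 5.1 From Trees to Pointers

Given a set $R$ of *roots*, let each $v\notin R$ point to an independent uniform neighbor $p(v)$.

DEFINITION 4. *The basis $\mathcal B$* Builds *$p$ if one can pass from $F=R$ to $F=V$ by steps of the following kind: choose $C\in\mathcal B$ such that every vertex of $V(C)\setminus F$ points along an edge of $C$, and add these vertices to $F$.*

LEMMA 5. *For some $R$ with $|R|\le k$, we have $\rho(\mathcal B)\le e^{O(kL)}\Pr[\mathcal B\text{ builds }p]$.*

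*Proof.* Let $\mathcal B$ be tree exact for $T$, and go through the cycles in an exact ordering. Call a vertex old if it lies on an earlier cycle. If the current cycle has no old vertex, make one of its vertices a root and regard it as old.

Each maximal run of new vertices, with its two attaching edges, forms a path between old vertices, possibly with equal ends. All edges of this path are new, so at most one is outside $T$. Discard that edge, or any edge if there is none. Point the new vertices along the remaining edges toward the ends of the path.

This defines $R$ and a map $p$ that $\mathcal B$ builds. The roots lie on disjoint cycles, so $|R|\le k$ by (P1). The pointers use $n-|R|$ distinct edges of $T$, leaving fewer than $k$ others. There are $e^{O(kL)}$ choices for $R$ and these other edges. For each $R$, at most $d^n\Pr[\mathcal B\text{ builds }p]$ maps are built. Now divide by (2). □

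Fix this $R$. We explore $p$ starting from $F=R$, always making the first available move in the following list, with ties broken by a fixed rule.

1. **Free move.** Add a vertex outside $F$ that has at least $d/2$ neighbors in $F$.
2. **Single test.** Take an untested pair $(v,x)$ such that some $C\in\mathcal B$ contains the edge $vx$ and has $V(C)\setminus F=\{v\}$. If $p(v)=x$, add $v$.
3. **Long test.** Take $C\in\mathcal B$ such that $N=V(C)\setminus F$ has at least two vertices and the pair $(C,|N|)$ is untested. If every vertex of $N$ points along $C$, add $N$.

Because free moves come first, each vertex undergoes fewer than $d/2$ single tests. Because $F$ only grows, $C$ and $|N|$ determine $N$ within a run.

If $\mathcal B$ builds $p$, the exploration reaches $V$. Otherwise, take the first cycle of the building sequence that is not contained in the final $F$. Its vertices outside $F$ all point along it, so a test would have added them.

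Define the *coin process* by the same moves, but with outcomes decided by fresh coins. A single test on a vertex that has had $q$ earlier single tests succeeds with probability $1/(d-q)$, which lies in $[1/d,2/d]$. A long test succeeds with probability $(4/d)^{|N|}$.

LEMMA 6. *Every complete run is at most $e^{32k}$ times as likely in the exploration as in the coin process.*

*Proof.* Suppose $v\notin R$ fails $f$ single tests during the run. The run confines $p(v)$ to a set of probability $1/d$ if $v$ enters by a single test, at most $2/d$ if it enters by a long test, and $1-f/d$ otherwise. The product of these bounds over $v$ bounds the probability of the run.

In the coin process the corresponding factors are $1/d$, then $(1-f/d)(4/d)\ge2/d$, and $1-f/d$. The only other factors come from failed long tests. Their product is at least $\exp(-2m\sum_{j\ge2}(4/d)^j)\ge e^{-32k}$. □

From now on, probabilities refer to the coin process. We have shown that
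$$\rho(\mathcal B)\le e^{O(kL)}\Pr[F\text{ reaches }V]. \tag{4}$$

### 5.2 Two Estimates

List the vertices in order of entry, roots first. Let $F_s$ be the first $s$ of them, or all of them if fewer enter. A test is *before time $s$* if it is made while $|F|<s$. For $1\le i<J$, define the scales
$$s_i=\lfloor kd^{i/J}\rfloor,\qquad\alpha_i=s_i/n,\qquad u_i=L^2d^{-i/(2J)}.$$
We drop the index when the scale is fixed. At every scale,
$$\alpha\le d^{-1/J},\qquad\alpha d\ge d^{1/J}/2,\qquad d^{-1/2}\le u\le1,\qquad u^2s\ge kL^4/2 .$$
By (3), only $O(s/d)$ vertices have at least $d/2$ neighbors in $F_s$. So at most $2k$ vertices of $F_s$ are roots or enter by free moves.

We will use the following observation. Suppose each test has success probability $\pi$ and is given a weight $w\ge1$ determined by the past. Then
$$\prod_{\text{successful tests}}w\ \cdot\ \exp\Big(-\sum_{\text{tests with }w>1}\pi w\Big) \tag{5}$$
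is a supermartingale.

The first estimate says that the process is unlikely to collect many vertices of a prescribed set early.

LEMMA 7. *There is a constant $c=c(J)>0$ with the following property. Let $|D|\le kL^3$ and $0<\eta\le1$. Let $\lambda_1\ge\dots\ge\lambda_J=1$, with $\lambda_i\le\eta/\alpha_i$ for $i<J$. Then*
$$\mathbb E\prod_{i<J}(\lambda_i/\lambda_{i+1})^{|D\cap F_{s_i}|}\le e^{c(\eta|D|+kL)}.$$

*Proof.* Roots and free moves contribute a factor of at most $d^{2k}$. Call a test *of phase $i$* if it is made while $s_{i-1}\le|F|<s_i$, where $s_0=0$. Give it weight $\lambda_i^{|N\cap D|}$, where $N$ is the set it would add. The rest of the product is at most the product of the weights of the successful tests. By (5), it suffices to show that $\sum_{w>1}\pi w=O(\eta|D|+kL)$ in each phase of every run.

Fix a phase and a set $Y\supseteq D\cup F_s$ of size $2s$. Put $\beta=4/(\alpha d)\le1/2$, so that $4/d\le4\lambda_i/d\le\beta$. There are four kinds of tests to consider.

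- *Single tests on vertices of $D$.* By (P3) there are $O(\alpha d|D|+sL)$ of them, and each contributes at most $2\eta/(\alpha d)$. Their total is $O(\eta|D|+kL)$.
- *Long tests with $N\subseteq D$.* The cycle lies in $G[Y]$, which has $O(\alpha ds)$ edges by (P3). By linear independence there are $O(\alpha ds)$ such cycles. Each contributes at most $\sum_{j\ge2}\beta^j\le2\beta^2$.
- *Long tests with $|N\setminus D|=1$.* Every edge of the cycle touches $Y$, so by linear independence there are at most $2ds$ such cycles. Each contributes at most $8\beta/d$.
- *Other long tests.* Each of the at most $m$ cycles contributes at most $2(4/d)^2$.

Since $s/(\alpha d)=k$, each of the last three totals is $O(k)$. □

The second estimate reflects the fact that the process is at best critical. A new vertex creates about $d$ boundary edges, and a test on one succeeds with probability about $1/d$. Sustained growth thus requires nearly all boundary edges to be tested. Let $Z$ be the number of edges $vx$ with $v\notin F_s$ and $x\in F_s$ for which $(v,x)$ is not tested before time $s$.

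LEMMA 8. *Fix a scale and a function $\ell:V\to[0,1]$, and write $\ell(X)=\sum_{v\in X}\ell(v)$. Outside an event of probability $e^{-\Omega(kL^4)}$, if the process reaches size $s$ then*
$$Z=O(uds)\qquad\text{and}\qquad\ell(F_s)\ge\alpha\ell(V)/6-O(us).$$

*Proof.* Stop the process when $|F|\ge s$. Let $q(v)$ count the single tests made on $v$ so far. Put $M_v=0$ if one of them has succeeded, and $M_v=d/(d-q(v))\le2$ otherwise. We first exclude three unlikely events.

(i) The sum $\sum_vM_v$ is a martingale that starts at $n$ and changes only at single tests. There are at most $ds$ of these. Each increment has absolute value at most 2 and conditional variance at most $9/d$. Freedman's inequality [3] bounds the probability of a drop by $z$ by $\exp(-z^2/(18s+4z))$. So we may assume that $\sum_vM_v\ge n-us$ at the end.

(ii) Give each long test the weight $2^{|N|}$ in (5). Then $\sum\pi w=O(k)$, so long tests add more than $us$ vertices with probability at most $e^{O(k)}2^{-us}$. Assume they do not.

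(iii) If $\xi$ indicates the success of a single test on $v$, then conditionally $\mathbb E e^{-\ell(v)\xi}\le e^{-\ell(v)/(2d)}$. So, except with probability $e^{-us}$,
$$\ell(F_s)\ge\frac1{2d}\sum_v\ell(v)q(v)-us. \tag{6}$$

Now suppose size $s$ is reached. Define $y_v$ as in (3) for the set $F_s$, and put $g(z)=1/(1-z)$. Only $O(us)$ vertices of $F_s$ have $M_v\ne0$, so
$$\sum_{v\notin F_s}g(q(v)/d)\ge n-O(us). \tag{7}$$

For $0\le z\le\min(y,1/2)$ and $\alpha\le1/4$ we have
$$g(z)+(y-z)\le g(\alpha)+g'(\alpha)(y-\alpha)+16(y-\alpha)^2. \tag{8}$$
To see this, note that $g(z)-z$ is increasing. If $y\le1/2$, the left side is at most $g(y)$, and Taylor's theorem applies with $g''\le16$. If $y>1/2$, the left side is at most $y+3/2$ and the right side is at least $y+7/4$.

Sum (8) over $v\notin F_s$, with $z=q(v)/d$ and $y=y_v$. The terms $y-z$ sum to $Z/d$, and the terms $g(\alpha)$ sum to exactly $n$. By (3) and Cauchy–Schwarz,
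$$\sum_{v\notin F_s}(y_v-\alpha)=-\sum_{v\in F_s}(y_v-\alpha)\le3s/\sqrt d .$$
The quadratic terms sum to $O(s/d)$. Comparing with (7) gives $Z/d=O(us)$.

For the second claim, (6) gives
$$\sum_v\ell(v)y_v\le\ell(F_s)+\frac1d\sum_v\ell(v)q(v)+\frac Zd\le3\ell(F_s)+O(us).$$
By (3), the left side is at least $\alpha\ell(V)-3\sqrt{\alpha\ell(V)k}\ge\alpha\ell(V)/2-5k$. □

## 6 Hub Sets

So far we have assumed nothing about the shape of $\mathcal B$. We now show that the process can hardly grow unless $\mathcal B$ has hubs and the process has already found them.

DEFINITION 5. *A* Hub Set *at scale $i$ is a set of at most $2K$ vertices that covers all but at most $Lu_im$ edges.*

LEMMA 9. *The probability that the process reaches size $s_i$ while $F_{s_i}$ contains no hub set at scale $i$ is at most $e^{-K}$.*

The proof conditions on a maximal set that lies in $F_s$ unusually often. This device comes from the study of spread set families [1, 9]; a similar one is used in [8].

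*Proof.* Suppose the event $\mathcal E$ in question has probability above $e^{-K}$. Put $A=e^{c+1}$, with $c$ from Lemma 7. Choose a largest set $S$ with $|S|\le3K$ and
$$\Pr[\mathcal E,\ S\subseteq F_s]\ge e^{-K}(A\alpha)^{|S|}. \tag{9}$$
The empty set qualifies, so $S$ exists.

Apply Lemma 7 with $D=S$ and $\eta=1$, taking $\lambda_j=1/\alpha_i$ for $j\le i$ and $\lambda_j=1$ otherwise. It gives
$$\Pr[S\subseteq F_s]\le\alpha^{|S|}e^{c(|S|+kL)}.$$
Together with (9), this shows that $|S|\le K+ckL\le2K$.

Condition on the event in (9) for the rest of the proof. By the maximality of $S$, any two given vertices outside $S$ both lie in $F_s$ with conditional probability at most $(A\alpha)^2$.

Let $U$ be the number of edges not covered by $S$, and let $\ell(v)$ be the fraction of the edges at $v$ that are uncovered. Thus $d\ell(V)=2U$. The conditioning event has probability at least $e^{-3kL^3}$, so the exceptional event of Lemma 8 has conditional probability below $1/n$. In conditional expectation, therefore,
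$$\mathbb EZ=O(uds),\qquad\mathbb E[d\,\ell(F_s)]\ge\alpha U/3-O(uds). \tag{10}$$

The quantity $d\,\ell(F_s)$ counts the ordered pairs $(x,y)$ for which $x\in F_s$ and $xy$ is an uncovered edge. We bound it from above by splitting these pairs into four classes.

- At most $2d|S|=O(uds)$ pairs have an end in $S$.
- In expectation, at most $2U(A\alpha)^2$ pairs have both ends in $F_s\setminus S$.
- At most $Z$ pairs have $y\notin F_s$ with $(y,x)$ untested before time $s$.
- In every remaining pair, $x,y\notin S$ and some basis cycle through the edge $xy$ has $y$ as its only vertex outside $F_s$.

In the last class the cycle has at least three vertices outside $S$, since otherwise $xy$ would be covered. At most $U$ basis cycles have three or more vertices outside $S$, because $|\mathcal B|\le m$ and the $m-U$ covered edges use up distinct cycles. For each such cycle, fix three of its vertices outside $S$. The cycle accounts for at most two pairs, and it does so only if two of these three vertices lie in $F_s$. The last class therefore has expected size at most $6U(A\alpha)^2$.

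With (10), we obtain
$$\alpha U/3\le8A^2\alpha^2U+O(uds).$$
Since $\alpha\le d^{-1/J}$, it follows that $U=O(udn)$, which is at most $Lum$ for large $d$. So $S$ is a hub set. By (9) it is contained in $F_s$ for some run in $\mathcal E$, which contradicts the definition of $\mathcal E$. □

Different runs might contain different hub sets. However, a basis has too few cycles to support two unrelated ones.

LEMMA 10. *Any two hub sets $S,S'$ at scale $i$ satisfy $|S\cap S'|\ge(i-1)kL/(2J)$.*

*Proof.* Choose a witnessing cycle for each edge covered by $S$, and do the same for $S'$. Since $|\mathcal B|\le m$, at least $m-2Lum$ cycles are chosen both times. Discard the at most $d|S'|$ cycles whose $S$-covered edge touches $S'$.

For a remaining cycle $C$ with $S$-covered edge $xy$, the two-element set $V(C)\setminus S'$ must equal $\{x,y\}$. All other vertices of $C$ thus lie in $S\cap S'$, and both $x$ and $y$ have a neighbor there. This holds for all but $O(Lum)$ edges $xy$.

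Hence only $O(Lun)=O(nL^3d^{-i/(2J)})$ vertices have no neighbor in $S\cap S'$. For large $d$ this is less than $nd^{-(i-1)/(2J)}/2$, and (P4) gives the claim. □

*Proof of Theorem 2.* If some scale has no hub set, then Lemma 9 and (4) give $\rho(\mathcal B)\le e^{-K+O(kL)}$ and we are done. Otherwise fix one hub set at each scale and let $D$ be their union, so that $|D|\le2JK$.

By Lemmas 9 and 10, outside an event of probability $Je^{-K}$, every run that reaches $V$ satisfies
$$|D\cap F_{s_i}|\ge\frac{(i-1)kL}{2J}\qquad(1\le i<J). \tag{11}$$

Apply Lemma 7 with $\eta=1/L$ and $\lambda_i=1/(L\alpha_i)$ for $i<J$. The product in that lemma has expectation at most $e^{O(kL)}$. We have $\ln(\lambda_i/\lambda_{i+1})\ge L/J-O(\ln L)$ for every $i<J$. So under (11) the logarithm of the product is at least
$$\Big(\frac LJ-O(\ln L)\Big)\sum_{i<J}\frac{(i-1)kL}{2J}=\frac{(J-1)(J-2)}{4J^2}K-O(kL\ln L).$$
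Markov's inequality and (4) now give
$$\rho(\mathcal B)\le\exp\Big(-\frac{(J-1)(J-2)}{4J^2}K+O(kL\ln L)\Big).$$
Choose $J$ large in terms of $\varepsilon$, and then $d$ large in terms of $J$. □

*Proof of Theorem 3.* If $\rho(\mathcal B)\ge e^{-K/2}$, then by (4) the process reaches $V$ with probability above $e^{-K}$. By Lemma 9, a hub set exists at scale $J-1$. It leaves at most $L^3d^{-1/2+1/(2J)}m$ edges uncovered, which suffices for $J\ge1/\varepsilon$ and large $d$. □

## 7 Conclusion

This paper measured how far partial tree robustness can be pushed on regular graphs of large degree. In the worst case, the best cycle basis is tree exact for a fraction $\exp(-(1/4+o_d(1))\,n\ln^2d/d)$ of the spanning trees. Random regular graphs attain this worst case, and a basis built around staged hubs meets the bound on every connected regular graph. The star construction of [7, 13] thus remains the right template on random regular graphs, even though no vertex there is close to dominating: in every near-optimal basis, almost every cycle is a single edge closed through a small common set.

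Some questions remain. Our proofs need large degree and give no bound for cubic graphs or lattices. The exact fraction also weights all spanning trees equally, whereas in applications one would favor trees that carry strong interactions. Finally, we have not tested whether staged hubs improve the accuracy of GBP when all interactions are present.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815, 2021.

[2] Y. Caro, D.B. West, and R. Yuster. Connected domination and spanning trees with many leaves. *SIAM Journal on Discrete Mathematics*, 13:202–211, 2000.

[3] D.A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

[4] M. Freedman and M.B. Hastings. Building manifolds from quantum codes. arXiv:2012.02249, 2020.

[5] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195(910), 2008.

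[6] C. Furtlehner and A. Decelle. Cycle-based cluster variational method for direct and inverse inference. arXiv:1602.03102, 2016.

[7] A.E. Gelfand and M. Welling. Generalized belief propagation on tree robust structured region graphs. In *Uncertainty in Artificial Intelligence*, pages 296–305, 2012. arXiv:1210.4857.

[8] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45:1835–1869, 2016.

[9] A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. *Advances in Mathematics*, 445, 2024.

[10] R. Lyons. Asymptotic enumeration of spanning trees. *Combinatorics, Probability and Computing*, 14:491–522, 2005.

[11] B.D. McKay. Spanning trees in regular graphs. *European Journal of Combinatorics*, 4:149–160, 1983.

[12] J. Paixão and J. Spreer. Random collapsibility and 3-sphere recognition. arXiv:1509.07607, 2015.

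[13] M. Welling, T. Minka, and Y.W. Teh. Structured region graphs: Morphing EP into GBP. In *Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1426.

[14] N.C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, pages 239–298. Cambridge University Press, 1999.

[15] J.S. Yedidia, W.T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51:2282–2312, 2005.
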